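# Private Frequency Estimation in Linear Time at Every Privacy Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two private-coin, single-message $\varepsilon$-LDP protocols for estimating the histogram of $n$ users over a domain of size $k$. Both send $O(\log k)$ bits, work for every $k$ and $\varepsilon$, and are no more exposed to reconstruction than SubsetSelection (SS). They improve the mean squared error (MSE) bound $4\kappa e^\varepsilon/(n(e^\varepsilon-1)^2)$ of ModularSubsetSelection, where $\kappa\ge1$ is a condition number.

FlatSubsetSelection is unbiased, attains this bound with $\kappa=1$, and decodes in $\tilde O(n+k)$ time. More precisely, in time $\tilde O(n+k/\delta)$ it comes within a factor $1+\delta/\omega$ of the exact unbiased optimum, where $\omega\approx k/(e^\varepsilon+1)$. For large privacy budgets we show that this trade-off is nearly tight for protocols of its kind.

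CyclicSubsetSelection is biased and knows $n$ in advance. Its MSE is at most that of SS on every dataset, and strictly smaller whenever $\omega\ge2$. Its server runs in time $O(n)$, with a constant independent of $k$ and $\varepsilon$.

## 1 Introduction

In local differential privacy (LDP), users randomize their own data before a server sees it. A randomizer $\mathcal M$ with finitely many outputs is $\varepsilon$-LDP if $\Pr[\mathcal M(x)=y]\le e^\varepsilon\Pr[\mathcal M(x')=y]$ for all $x,x',y$. Following Arcolezi (2025), we judge a protocol by its **utility**, **communication**, **server runtime** and **attackability**.

**Problem Statement.** User $i$ holds $x_i\in[k]$, where $k\ge2$, and sends one report. The server estimates the empirical histogram $\mathbf f$, and utility is measured by $\mathrm{MSE}=\frac1k\mathbb E\|\hat{\mathbf f}-\mathbf f\|_2^2$. Attackability is the success rate of the data reconstruction attack (DRA): the best probability of guessing a uniformly distributed input from its report. All users run the same randomizer, with private coins.

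| Protocol | Bits | $\mathrm{MSE}/\mathrm{MSE}_{\rm SS}$ | Server time |
|---|---|---|---|
| SS | $\lceil\log\binom k\omega\rceil$ | $1$ | $O(n\omega+k)$ |
| Weighted SS | $\le\lceil2\log k\rceil$ | $1$ | $O(n\omega+k)$ |
| PGR | $\lceil\log K\rceil$ | $\approx1$ if $e^\varepsilon+1$ is near a prime power | $O(n+Ke^\varepsilon\log k)$ |
| Hybrid PGR | $\lceil\log K\rceil$ | $\approx1+1/(q-1)$ | $O(n+Kq\log k)$ |
| MSS | $\approx\log\ell+\frac1\ell\sum_j\log\binom{m_j}{\omega_j}$ | $\lesssim\kappa$ | $O(n+rk\ell)$ |
| **FSS** | $O(\log k)$ | $\le1+\delta/\omega$ | $\tilde O(n+k/\delta)$ |
| **FSS, exact** | $O(\log k)$ | $1$ | $\tilde O(n+k+(nk)^{2/3})$ |
| **CSS** (biased) | $\le2\log k+O(1)$ | $\le1$ | $O(n)$ |

*Table 1: Single-message frequency oracles. Here $K\ge k$ is a rounded-up domain size and $q$ is a field size. MSS uses $\ell$ moduli $m_j$, subset sizes $\omega_j$ and $r$ solver iterations.*

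**Related work.** SS (S. Wang et al. 2016; Ye and Barg 2018) reports an $\omega$-subset of the domain. Its worst-case MSE is the least possible for an unbiased protocol (Park, Nam, and Lee 2024; Pan 2026). Block designs give the same error with shorter reports (Park, Nam, and Lee 2024), and exact optimality requires them (Gentle 2025). Pan's Weighted SS needs at most $k(k-1)/2+1$ outputs, but its subsets have no structure that speeds up aggregation.

Hadamard-based protocols decode in $O(n+k\log k)$ time and lose a constant factor in MSE (Acharya, Sun, and Zhang 2019; Chen, Kairouz, and Özgür 2020). ProjectiveGeometryResponse (PGR) and its hybrid variant reduce this loss by spending more time (Feldman et al. 2022). ModularSubsetSelection (MSS; Arcolezi 2025) applies SS to a residue of the input and decodes by least squares. Its main theorem states
$$\mathrm{MSE}\le\frac{4\kappa e^\varepsilon}{n(e^\varepsilon-1)^2},\tag{1}$$
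and its modulus search targets $\kappa\le10$.

**Our Contributions.** We remove the loss $\kappa$ for all parameters, in two ways.

*FlatSubsetSelection (FSS)* builds each subset from polylogarithmically many affine subspaces. It is unbiased, does not depend on $n$, and satisfies (1) with $\kappa=1$ in near-linear time (Theorem 3).

*CyclicSubsetSelection (CSS)* uses a deliberately imperfect design and recovers more than the resulting loss by shrinkage. The available gain decreases as $n$ grows. The precision that a linear-time server can afford improves at the same rate, so the gain covers the loss at every $n$. This gives (1) with $\kappa<1$ in $O(n)$ time (Theorem 4).

Several ingredients come from earlier work:

- The block randomizer is that of Acharya, Sun, and Zhang (2019) and Park, Nam, and Lee (2024). Least-squares decoding is used by Arcolezi (2025) and Pan (2026).
- Rotations of a random subset appear in Fang, Chen, and Liu (2025). Support reduction by convexity appears in Koller and Megiddo (1994) and Pan (2026).
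- Lemma 2 is a variant of the classical partial-spread construction (Beutelspacher 1975).
- Our shrinkage is a limited-translation rule (Efron and Morris 1971). It is well known that biased post-processing can lower LDP error (T. Wang et al. 2020). What we add is a worst-case bound on the gain, which we trade for decoding time.
- The sparse mode of CSS combines a ternary form of the randomizer of Chen, Kairouz, and Özgür (2020) with piecewise identification of heavy items, as in Bassily et al. (2017).

**Comparison with ProjectiveGeometryResponse.** The field size of PGR fixes both its subset density and its decoding cost. Our protocols realize any density, and their running times contain no factor $e^\varepsilon$. PGR can have shorter reports, and its constants are much smaller than those in our proofs. Our results are theoretical, and we report no experiments.

## 2 Preliminaries

Logarithms are binary, $\tilde O$ hides powers of $\log k$, and all other implied constants are absolute.

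**Cost model.** Arithmetic on real numbers and on $O(\log(n+k))$-bit words has unit cost, and arrays are initialized lazily. Protocol parameters are fixed offline, as the moduli of MSS are. The server may output a histogram as a default value together with a list of exceptions.

**The benchmark.** SS with subset size $w\in\{1,\dots,k-1\}$ has MSE $V(w)/(nk)$ on every dataset (see Section 3.2), where
$$V(w)=W(w)-\Big(1-\frac1k\Big),\qquad W(w)=\frac{(k-1)^2(we^\varepsilon+k-w)^2}{k\,w(k-w)(e^\varepsilon-1)^2}.$$
Let $\omega$ be a minimizer. Write $V=V(\omega)$, $W=W(\omega)$ and $\mathrm{MSE}_{\rm SS}=V/(nk)$. Put
$$p=\frac\omega k,\qquad\rho=\frac{(e^\varepsilon-1)\omega}{k+(e^\varepsilon-1)\omega},\qquad\lambda=\frac{k-\omega}{k-1},\qquad\text{so that}\qquad W=\frac{\omega(1-p)}{(\rho\lambda)^2}.$$

**Lemma 1.**

(a) $\omega\le k/2$ and $k/(e^\varepsilon+1)<\omega+1$.

(b) If $\omega\ge2$, then
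$$\rho\le\frac1{1+\sqrt{1-1/\omega}}<0.6,\qquad\omega\Big(1-\frac1k\Big)\le\rho^2W\le2\omega,\qquad\omega\le V\le W\le2V.$$

(c) $\big(1+\frac1{32\omega}\big)\mathrm{MSE}_{\rm SS}\le4e^\varepsilon/(n(e^\varepsilon-1)^2)$.

The calculation is in Appendix D.

**Standard tools.** We use the Bernstein and Hoeffding inequalities, Carathéodory's theorem, and the $O(M\log M)$ fast Fourier transform (FFT) of any length $M$. For a subset $A$ of a finite abelian group, $\hat A(t)$ is the sum of the character $t$ over $A$. We also use two classical facts.

- Sampling without replacement gives a convex function of the sample sum no larger an expectation than sampling with replacement (Hoeffding 1963, Theorem 4).
- If $c_1,\dots,c_m$ are real with $|c_i|\ge1$, then a uniformly signed sum $\sum\pm c_i$ lies in any given open interval of length 2 with probability $O(m^{-1/2})$ (Erdős 1945).

## 3 Subset Selection from Structured Blocks

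### 3.1 User-Side Obfuscation

**Definition 1.** A *block law* is a distribution $\mu$ on a finite set of labels $y$, each naming an $\omega$-subset $B_y\subset[k]$, such that $\Pr_\mu[x\in B_Y]=p$ for every $x$.

With probability $\rho$, a user holding $x$ reports $Y\sim\mu$ conditioned on $x\in B_Y$. Otherwise the user reports $Y\sim\mu$.

**Theorem 1 (Privacy).** This randomizer is $\varepsilon$-LDP.

*Proof.* Since $\rho/p=(1-\rho)(e^\varepsilon-1)$,
$$\Pr[Y=y\mid x]=(1-\rho)\,\mu(y)\,\big(1+(e^\varepsilon-1)\mathbf 1\{x\in B_y\}\big).\tag{2}$$
The last factor is $1$ or $e^\varepsilon$. ∎

### 3.2 Server-Side Estimation

Let $G=p^{-1}\mathbb E_\mu[\mathbf 1_B\mathbf 1_B^\top]$ and $\xi=\mathbf 1_B-p\mathbf 1$. Then $G$ has unit diagonal and $G\mathbf 1=\omega\mathbf 1$. Also $\xi\perp\mathbf 1$ and $\|\xi\|^2=\omega(1-p)$. When $G$ is invertible, define
$$\hat{\mathbf f}=\frac{\mathbf 1}k+\frac1{n\rho}\,G^{-1}\sum_{i=1}^n\xi_i.\tag{3}$$

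**Theorem 2 (Unbiasedness).** We have $\mathbb E\hat{\mathbf f}=\mathbf f$ and $\mathbb E\|\hat{\mathbf f}-\mathbf f\|^2=n^{-2}\sum_iv(x_i)$, where
$$v(x)=\rho^{-2}\,\mathbb E_x\|G^{-1}\xi\|^2-(1-1/k).$$

*Proof.* On input $x$, we have $\mathbb E_x\xi=\rho(G\mathbf e_x-p\mathbf 1)=\rho G(\mathbf e_x-\mathbf 1/k)$. The reports are independent, and $\|\mathbf e_x-\mathbf 1/k\|^2=1-1/k$. ∎

SS is the uniform block law. Its matrix $G_{\rm SS}$ equals $\lambda I$ on $\mathbf 1^\perp$, so $v(x)=V$.

If $\omega=1$, SS is randomized response, which takes $\lceil\log k\rceil$ bits and $O(n)$ time. Both of our protocols then run it. The constructions and proofs below assume $\omega\ge2$.

### 3.3 Flat Subset Selection

Let $Q$ be the least prime with $Q\ge2\log k$, and let $\mathbb F=\mathbb F_Q$.

**Lemma 2 (Balanced subspaces).** Let $0\le j<m$ and $Q^m\le k$. There is a list of at most $Q^m$ subspaces of $\mathbb F^m$ of dimension $j$, with repetitions, such that:

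1. all nonzero vectors lie in equally many members, and are orthogonal to equally many members;
2. the members are specified by at most $2Q^{\max(j,m-j)}$ names;
3. the members orthogonal to a given vector can be counted and indexed in $\tilde O(1)$ time.

*Proof.* The case $j=0$ is trivial. For $1\le j\le m/2$, identify $\mathbb F^m$ with $\mathbb F^j\times\mathbb K$, where $\mathbb K=\mathbb F_{Q^{m-j}}$. Fix a linear injection $\iota:\mathbb F^j\to\mathbb K$. List

- $U_a=\{(v,a\,\iota v):v\in\mathbb F^j\}$ for each $a\in\mathbb K$, repeated $Q^j-1$ times;
- $U'_a=\{0\}\times a\,\iota(\mathbb F^j)$ for each $a\in\mathbb K\setminus\{0\}$, once.

Every nonzero vector is covered $Q^j-1$ times. Thus $\sum_U\mathbf 1_U$ is constant away from $0$, and so is its Fourier transform $Q^j\sum_U\mathbf 1_{U^\perp}$. For $j>m/2$, take the orthogonal complements of the list for $m-j$. This proves the first two properties.

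For a fixed vector $z$, the conditions $z\perp U_a$, $z\perp U'_a$ and $z\in U_a$ are $\mathbb F$-affine in $a$. The condition $z\in U'_a$ is $\mathbb F$-affine in $a^{-1}$. Gaussian elimination gives the third property. ∎

Given $\delta\in(0,1]$, let $D=Q^r$ be the least power of $Q$ with $D\ge8Q^2k/\delta$. The *exact variant* takes $D\ge k^2$ instead. A block is drawn in three steps.

**Step 1: Regions and counts.** Use the base-$Q$ expansion of $k$ to split $[k]$ into $R\le Q^2$ regions of sizes $N_i=Q^{d_i}$. Identify region $i$ with $\mathbb F^{d_i}$.

A uniform $\omega$-subset has a random vector of region counts $(c_i)$. By Carathéodory's theorem, some distribution on $O(R^2)$ of these vectors has the same first and second moments. Fix this distribution offline, and draw $(c_i)$ from it.

**Step 2: Shapes.** In a region $\mathbb F^d$ of size $N$ and count $c$, we build a set $P$ of size $c$. The case $d=0$ is trivial. If $c>N/2$, build a set of size $N-c$ and take its complement.

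Otherwise write $c=\sum_{j<d}a_jQ^j$ in base $Q$. Let $H_j$ be the span of the first $m_j=\min\{d,\,2j+r-d\}$ coordinates. Draw uniformly:

- a nonzero $u\in\mathbb F^d$, and then $y$ with $u\cdot y=1$;
- for each $j\le d-2$, a member $U_j\subset u^\perp$ of the list of $j$-dimensional subspaces of $H_j$, and then $w_j\in u^\perp\setminus U_j$.

Such a member exists by Lemma 2, because $m_j>j$. Set
$$P=\bigcup_{j=0}^{d-2}\ \bigcup_{0\le i<a_j}(jy+iw_j+U_j)\ \ \cup\bigcup_{0\le i<a_{d-1}}\big((d-1+i)y+u^\perp\big).$$
Since $d\le Q/2$ and $a_{d-1}\le Q/2$, the multiples of $y$ used here lie in distinct cosets of $u^\perp$. The union is therefore disjoint, and $|P|=c$.

Each draw picks from an explicit list of some length $\ell\le k$. We use four independent uniform seeds in $[0,1)$, one for each kind of draw ($u$, $y$, $U_j$, $w_j$). A seed $\sigma$ selects entry $\lfloor\sigma\ell\rfloor$. All regions and levels share these four seeds.

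**Step 3: Shifts.** Let $\mathbb L$ be the smallest extension of $\mathbb F$ with at least $k$ elements, and fix distinct $\gamma_1,\dots,\gamma_R\in\mathbb L$. Draw $a,b\in\mathbb L$ independently and uniformly. Translate the shape in region $i$ by the first $d_i$ coordinates of $a+\gamma_ib$. These shifts are uniform and pairwise independent. The block is the union of the translated shapes.

Given the counts and seeds, a point of region $i$ lies in the block with probability $c_i/N_i$. This has mean $p$, so we have a block law. To condition on a point $x$ of region $i$, the user reweights the count vectors by $c_i$ and draws the seeds as usual. The user then draws $(a,b)$ subject to a uniformly chosen point of the shape being moved to $x$. FSS uses the estimator (3).

### 3.4 Cyclic Subset Selection

Let $C_1$ and $\omega_0$ be large absolute constants. CSS runs in *sparse mode* if $\omega>\omega_0$ and $n<k\log\omega$. Otherwise it runs in *dense mode*.

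**Dense mode.** The next lemma is proved in Appendix A.

**Lemma 3 (Base blocks).** Let $L$ be an integer exceeding a suitable absolute constant. Let $2\omega\le M\le2\omega L$ and $\lambda_M=(M-\omega)/(M-1)$. There are $\omega$-subsets $A_1,\dots,A_L$ of $\mathbb Z_M$ for which
$$S(t)=\frac1{L\omega\lambda_M}\sum_j|\hat A_j(t)|^2$$
is positive for all $t\ne0$ and satisfies
$$\operatorname*{avg}_{t\ne0}\frac1{S(t)}-1=\operatorname*{avg}_{t\ne0}\frac{(S(t)-1)^2}{S(t)}=O(1/L).$$

Take $L=\lceil C_1(1+n/(kV))\rceil$. If $k<2\omega L$, treat $[k]$ as one group. Otherwise split it into groups with sizes in $[\omega L,2\omega L)$. Identify a group of size $M$ with $\mathbb Z_M$, and fix base blocks for it from Lemma 3.

A label consists of a uniform point $z\in[k]$ and an independent uniform index $j$. Its block is $z+A_j$ inside the group of $z$. This is a block law.

If $L>k$, there is only one group. In that case Carathéodory's theorem lets us replace the uniform index by a weighted index on at most $k$ of the base blocks, without changing $S$.

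The server computes $\hat{\mathbf h}=n\hat{\mathbf f}$ from (3). Put $\Lambda=5(V+n/k)$ and $\alpha=V/(500\Lambda)$, and let $\varphi$ clip each coordinate to $[-2\Lambda,2\Lambda]$. The output is
$$\tilde{\mathbf f}=\big(\hat{\mathbf h}-\alpha\,\varphi(\hat{\mathbf h})\big)/n.\tag{4}$$

**Sparse mode.** Let $M=9^d$ satisfy $\omega/900<M\le\omega/100$, and let $g=\lceil k/M\rceil$. Embed $[k]$ in $[g]\times\mathbb F_3^{2d}$. Define $\rho'$ by
$$(3g-1)\rho'=(k/\omega-1)\rho.$$
Then $\rho'<\rho$, and
$$1-\rho'+3g\rho'=(1-\rho)e^\varepsilon.\tag{5}$$

With probability $\rho'$, a user holding $(\gamma,z)$ is *truthful* and reports $(\gamma,a,a\cdot z)$ for a uniform $a\in\mathbb F_3^{2d}$. Otherwise the user reports a uniform triple $(\gamma',a,s)$. The largest likelihood ratio is at most $(1-\rho'+3g\rho')/(1-\rho')\le e^\varepsilon$, so this mode is also $\varepsilon$-LDP.

Consider a group that receives $n_\gamma$ reports $(\gamma,a_i,s_i)$. Let $\zeta$ be a primitive cube root of unity, and put
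$$\theta_i(z)=\operatorname{Re}\zeta^{a_i\cdot z-s_i},\qquad\hat t_z=\sum_i\theta_i(z).$$
With $m=\sqrt M$, $T=M^{0.9}$ and $H=M\log^2M$, the server forms $\tilde t$ on this group as follows.

1. If $n_\gamma\ge H$, set $\tilde t=\hat t$.
2. If $n_\gamma<T$, set $\tilde t=0$.
3. Otherwise, view the group as the $m\times m$ array $\mathbb F_3^d\times\mathbb F_3^d$.
   - Select the rows and columns on which $\hat t$ sums to at least $T/2$. If more than $4H/T$ rows or more than $4H/T$ columns qualify, select none.
   - Call $z$ a *candidate* if both its row and its column are selected.
   - For each candidate, let $\tilde t_z$ be $n_\gamma$ times the average of $\theta_i(z)$ over $m$ reports sampled with replacement. Set the other entries to zero.

The output is $\tilde t/(n\rho')$, restricted to $[k]$.

## 4 Analysis of FSS and CSS

The next two theorems hold for all $k\ge2$, $\varepsilon>0$ and $n\ge1$, and for every dataset.

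**Theorem 3 (FSS).** For every $\delta\in(0,1]$, FSS is an unbiased $\varepsilon$-LDP protocol with $O(\log k)$-bit reports, server time $\tilde O(n+k/\delta)$, and
$$\mathrm{MSE}\le(1+\delta/\omega)\,\mathrm{MSE}_{\rm SS}.$$
In particular, $\delta=1/32$ gives (1) with $\kappa=1$ in time $\tilde O(n+k)$. The exact variant has $\mathrm{MSE}=\mathrm{MSE}_{\rm SS}$ and server time $\tilde O(n+k+(nk)^{2/3})$. Both have the same DRA as SS.

**Theorem 4 (CSS).** CSS is an $\varepsilon$-LDP protocol with server time $O(n)$ and reports of at most $\log\min\{k+n/V,\ k^2\}+O(1)$ bits. Its MSE and DRA are at most those of SS. If $\omega\ge2$, then for an absolute constant $c_0>0$,
$$\mathrm{MSE}\le\big(1-c_0\min\{1,\ kV/n\}\big)\,\mathrm{MSE}_{\rm SS}.$$

Privacy was shown in Section 3. We prove the remaining claims one criterion at a time.

### 4.1 Communication Cost

In FSS, round each seed down to the nearest fraction with denominator at most $k$. This changes no value $\lfloor\sigma\ell\rfloor$ with $\ell\le k$. A label then consists of one of $O(R^2)$ count vectors, four such fractions, and two elements of $\mathbb L$. This takes $O(\log k)$ bits, whatever $\delta$ is.

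CSS has at most $k\min\{L,k\}$ labels in dense mode and $3gM\le4k$ labels in sparse mode.

### 4.2 Server-Side Decoding and Aggregation Cost

**FSS.** In $\tilde O(1)$ time the server expands a report into a signed sum of $\tilde O(1)$ cosets. A complemented shape contributes its whole region minus the cosets of the shape. For each named subspace $U\subset\mathbb F^d$, the server tallies the cosets in a table indexed by $\mathbb F^d/U$.

Such a table represents a function whose Fourier transform is supported on $U^\perp$. One FFT of the table's size computes that transform. The server adds the transforms and inverts once per region, which yields $\sum_i\mathbf 1_{B_i}$.

By Lemma 2, the tables of level $j$ have total size at most
$$2Q^{\max(j,m_j-j)}Q^{d-j}=2\max\{N,\ Q^{m_j+d-2j}\}\le2D.\tag{6}$$
The tables for hyperplanes have total size at most $QN$. Section 4.3 diagonalizes $G$ explicitly, so $G^{-1}$ is applied by FFTs in $\tilde O(k)$ time. The total is $\tilde O(n+k/\delta)$.

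For the exact variant, put $s=\max\{1,(k^2/n)^{1/3}\}$. The server adds cosets of size at most $s$ point by point and uses tables only for larger ones. Since $m_j=d$, the middle expression in (6) bounds the cost by
$$\tilde O(ns+k+k^2/s^2)=\tilde O(n+k+(nk)^{2/3}).$$

**CSS, dense mode.** After counting labels, the server performs at most $L$ cyclic convolutions per group. Each costs $O(M\min\{\omega,\log M\})$. On a group $G$ is circulant, so applying $G^{-1}$ costs $O(M\log M)$. There are three cases.

- If $n\ge k\omega$, then $L=O(n/(k\omega))$ because $V\ge\omega$. The total is $O(n+kL\omega)=O(n)$.
- If $k\log\omega\le n<k\omega$, then $L=O(1)$ and $M=O(\omega)$. The total is $O(n+k\log\omega)=O(n)$.
- Otherwise $\omega\le\omega_0$, and each group costs $O(1)$. Only groups that received a report are processed, since all other coordinates of (4) share one value.

**CSS, sparse mode.** Each group costs $O(n_\gamma)$. In case 1, one FFT computes $\hat t$ in time $O(n_\gamma+M\log M)$. In case 3, write $a=(a',a'')$. The sum of $\hat t$ along row $z'$ is
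$$\sum_i m\,\mathbf 1\{a_i''=0\}\operatorname{Re}\zeta^{a_i'\cdot z'-s_i}.\tag{7}$$
So one FFT of size $m$ gives all row sums, and another gives all column sums. The candidates cost $O((H/T)^2m\log M)=O(T)$.

### 4.3 Variance of FSS

**Lemma 4 (Spectrum of a shape).** For every nontrivial character $t$ of a region,
$$\mathbb E|\hat P(t)|^2\ge\frac{c(N-c)}{N-1}-\frac{dQN}D.$$
If $D\ge k^2$, then $\mathbb E|\hat P(t)|^2=c(N-c)/(N-1)$.

*Proof.* Complementation preserves both $|\hat P(t)|$ and $c(N-c)$, so assume $c\le N/2$. Let $\nu$ and $\nu_j$ be the uniform distributions on $\mathbb F^d\setminus\{0\}$ and $H_j\setminus\{0\}$.

First, $U_j$ is marginally uniform on its list. Indeed, the number of members orthogonal to $u$ depends only on whether $u\perp H_j$. Every member is orthogonal to equally many vectors $u$ of each of these two types.

Now consider the differences of ordered pairs of distinct points of $P$. There are four kinds of pairs.

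- *Different cosets of $u^\perp$.* The difference is $iy$ for some $i\ne0$, plus a vector of $u^\perp$ that does not depend on $y$. It is uniform on $\{z:u\cdot z=i\}$, and averaging over $u$ gives $\nu$.
- *The same full hyperplane.* The differences are uniform on $u^\perp\setminus\{0\}$, which averages to $\nu$.
- *The same coset of $U_j$.* There are $a_jQ^j(Q^j-1)$ such pairs, and their differences average to $\nu_j$.
- *Different cosets of $U_j$ at level $j$.* There are $a_j(a_j-1)Q^{2j}$ such pairs. Their differences are uniform on $u^\perp\setminus U_j$, which averages to
$$\frac{(Q^{d-1}-1)\nu-(Q^j-1)\nu_j}{Q^{d-1}-Q^j}.$$

None of these cases uses independence between levels, so the shared seeds do no harm. The expected difference measure is therefore $c(c-1)\nu+\sum_{j\le d-2}\beta_j(\nu_j-\nu)$, where
$$\beta_j=a_jQ^j(Q^j-1)\Big(1-\frac{a_j-1}{Q^{d-1-j}-1}\Big)\in\big[0,\ Q(Q^{2j}-1)\big].$$
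Since $\hat\nu(t)=-1/(N-1)$,
$$\mathbb E|\hat P(t)|^2=\frac{c(N-c)}{N-1}+\sum_j\beta_j\big(\hat\nu_j(t)-\hat\nu(t)\big).\tag{8}$$

Terms with $m_j=d$ vanish, and this covers every $j$ when $D\ge k^2$. For any other term, $|H_j|=Q^{2j}D/N$ and $\hat\nu_j(t)\ge-1/(|H_j|-1)$. The term is thus at least
$$-\frac{Q(Q^{2j}-1)}{|H_j|-1}\ge-\frac{QN}D.\qquad∎$$

*Proof of the MSE claims in Theorem 3.* Condition on the counts, and consider the matrix $\mathbb E[\mathbf 1_B\mathbf 1_B^\top]$. The shifts are pairwise independent, so its block for regions $i\ne i'$ is constant, with entries $c_ic_{i'}/(N_iN_{i'})$. Its diagonal block for region $i$ is a convolution with eigenvalues $\mathbb E|\hat P(t)|^2/N_i$. The eigenvalue at $t=0$ is $c_i^2/N_i$.

SS has the same description, with $\mathbb E|\hat P(t)|^2=c_i(N_i-c_i)/(N_i-1)$ for $t\ne0$. Now average over the counts, whose first two moments are the same in both laws. We find that $G=G_{\rm SS}$ on vectors that are constant on each region.

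The nontrivial characters of the regions are the remaining eigenvectors, and (8) gives their eigenvalues. By Lemma 4, $d\le Q/2$ and $\lambda\ge1/2$, these eigenvalues are at least
$$\lambda-\frac{dQ}{pD}\ge(1-\eta)\lambda,\qquad\eta=\frac\delta{8\omega}.$$
Hence $G\succeq(1-\eta)\lambda I$ on $\mathbf 1^\perp$. Theorem 2 gives, for every $x$,
$$v(x)\le V+W\big((1-\eta)^{-2}-1\big)\le V+3\eta W\le(1+\delta/\omega)V.$$
Lemma 1(c) gives the claim for $\delta=1/32$. In the exact variant $G=G_{\rm SS}$, so $v(x)=V$. ∎

**Remark 1.** Appendix C shows that the excess $\delta/\omega$ is necessary, up to logarithmic factors, for the estimator (3) whenever blocks are assembled from $\tilde O(1)$ members of a dictionary of size $\tilde O(k/\delta)$. This applies when $\operatorname{polylog}k\le\omega\le\sqrt{\delta k}/\operatorname{polylog}k$.

### 4.4 Mean Squared Error of CSS

Appendix B proves $\mathrm{MSE}\le0.8\,\mathrm{MSE}_{\rm SS}$ in sparse mode. Here we treat dense mode.

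**Lemma 5.** For every input $x$,
$$v(x)\le\big(1+O(1/L)\big)V\qquad\text{and}\qquad\rho^{-2}\,\mathbb E_x\|G^{-1}\xi-\xi/\lambda\|^2=O(V/L).$$

*Proof.* On a group of size $M$, the eigenvalues of $G$ are $\ell_0=\omega$ and $\ell_t=\lambda_MS(t)$ for $t\ne0$. Every base block has exactly $\omega$ shifts that contain a given point. So, conditioned on the reported group, the index $j$ has its original distribution, whatever $x$ is. Parseval's identity gives, for any real function $\psi$,
$$\mathbb E_x\big[\|\psi(G)\mathbf 1_B\|^2\,\big|\,\text{group}\big]=\frac\omega M\sum_t\ell_t\,\psi(\ell_t)^2.\tag{9}$$
We apply this with $\psi(\ell)=1/\ell$ and with $\psi(\ell)=1/\ell-1/\lambda$.

Suppose there is one group. Then $\lambda_M=\lambda$, and passing from $\mathbf 1_B$ to $\xi$ deletes the term $t=0$. By Lemma 3, the two expectations are $\rho^2W(1+O(1/L))$ and $O(\rho^2W/L)$.

Suppose there are several groups. Passing from $\mathbf 1_B$ to $\xi$ is an orthogonal projection that commutes with $G$, so (9) is an upper bound. Both $\lambda$ and $\lambda_M$ are $1-O(1/L)$. The mean of $\ell_t$ is $1$, and by Lemma 3 the mean of $1/\ell_t$ is at most $1+O(1/L)$. The two expectations are therefore at most
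$$\omega\big(1+O(1/L)\big)\qquad\text{and}\qquad\omega\big(1+O(1/L)-2/\lambda+1/\lambda^2\big)=O(\omega/L).$$
In this case $k\ge L$, so $\omega\le\rho^2W(1+O(1/L))$ by Lemma 1(b).

In both cases, $W\le2V$ finishes the proof. ∎

*Proof of the MSE claim in Theorem 4, dense mode.* Let $\mathbf h=n\mathbf f$ and $Z=\hat{\mathbf h}-\mathbf h$. Define the comparison vector
$$Z'=(\rho\lambda)^{-1}\sum_i(\xi_i-\mathbb E\xi_i).$$
By Lemma 5,
$$\mathbb E\|Z\|^2\le\big(1+O(1/L)\big)nV\le2nV,\qquad\mathbb E\|Z-Z'\|^2=O(nV/L).\tag{10}$$

*A constant share of the noise survives clipping.* The coordinate $Z'_x$ is a scaled sum of centered independent Bernoulli variables. Their success probabilities lie in
$$[(1-\rho)p,\ \rho+(1-\rho)p]\subset[0.4p,\ 0.8].$$
Hence $\sigma_x^2=\operatorname{Var}Z'_x\ge0.08\,nV/k$. Also $\sum_x\sigma_x^2\le nW\le2nV$. Each summand has square at most $(\rho\lambda)^{-2}\le2V$, so
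$$\mathbb EZ_x'^4\le3\sigma_x^4+2V\sigma_x^2.$$

Let $I$ be the set of $x$ with $h_x\le4n/k$ and $\sigma_x^2\le8nV/k$. By Markov's inequality, $|I|\ge k/2$. For $x\in I$ we have $\Lambda^2\ge2(3\sigma_x^2+2V)$. The inequality $\min\{z^2,\Lambda^2\}\ge z^2-z^4/\Lambda^2$ then gives
$$\sum_{x\in I}\mathbb E\min\{Z_x'^2,\Lambda^2\}\ge\sum_{x\in I}\frac{\sigma_x^2}2\ge\frac{nV}{50}.$$
The map $z\mapsto\min\{|z|,\Lambda\}$ is 1-Lipschitz. For $C_1$ large, (10) and the triangle inequality in $L^2$ give
$$\sum_{x\in I}\mathbb E\min\{Z_x^2,\Lambda^2\}\ge\frac{nV}{100}.$$

*The gain from shrinkage.* Since $\mathbb EZ=0$,
$$\mathbb E\langle Z,\varphi(\hat{\mathbf h})\rangle=\sum_x\mathbb E\big[Z_x\big(\varphi(h_x+Z_x)-\varphi(h_x)\big)\big].$$
Every term is nonnegative because $\varphi$ is monotone. For $x\in I$ we have $0\le h_x\le\Lambda$, so the term is at least $\mathbb E\min\{Z_x^2,\Lambda^2\}$. The sum is therefore at least $nV/100$.

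Moreover, $\|\varphi(\mathbf h)\|^2\le2\Lambda n$, so
$$\mathbb E\|\varphi(\hat{\mathbf h})\|^2\le2\|\varphi(\mathbf h)\|^2+2\,\mathbb E\|Z\|^2\le5\Lambda n.$$
Expanding the square in (4) gives
$$\mathbb E\|n\tilde{\mathbf f}-\mathbf h\|^2\le\mathbb E\|Z\|^2-\frac{\alpha nV}{50}+5\alpha^2\Lambda n\le nV\Big(1+O(1/L)-\frac{V}{50000\,\Lambda}\Big).$$
Finally, $\Lambda/V=5(1+n/(kV))\le5L/C_1$. For $C_1$ large, the negative term is at least twice the $O(1/L)$ term, which proves the claim. ∎

**Remark 2.** Dense mode without shrinkage, with $L=\Theta(1/\delta)$, is an unbiased protocol with $\mathrm{MSE}\le(1+\delta)\mathrm{MSE}_{\rm SS}$. It uses $\log(k/\delta)+O(1)$ bits and time $O(n+(k/\delta)\log k)$, for every $k$ and $\varepsilon$.

### 4.5 Data Reconstruction Attack

The optimal attacker succeeds with probability $\frac1k\sum_y\max_x\Pr[Y=y\mid x]$. By (2), every block law gives
$$\mathrm{DRA}=\frac{(1-\rho)e^\varepsilon}k=\frac{e^\varepsilon}{\omega e^\varepsilon+k-\omega},$$
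which is the value for SS. In sparse mode the DRA is at most $(1-\rho'+3g\rho')/k$, and by (5) this is the same number. This completes the proofs of Theorems 3 and 4.

## 5 Conclusion

Short reports and fast decoding do not require a constant-factor loss in accuracy, at any domain size or privacy level. An unbiased protocol reaches $\kappa=1$ in near-linear time. A biased one is at least as accurate as SS in time proportional to the number of reports.

Two limits should be noted. Theorem 4 compares CSS with the unbiased optimum and does not assert minimax optimality among biased protocols. We also do not obtain an unbiased protocol with exactly the error of SS in $\tilde O(n+k)$ time for all $\varepsilon$. Appendix C shows that small dictionaries cannot provide one.

## A Selection of Base Blocks

We prove Lemma 3 by showing that independent uniform $\omega$-subsets succeed with probability at least $1/2$. Parseval's identity gives $\operatorname{avg}_{t\ne0}S(t)=1$ for any choice of subsets. The equality in the lemma follows from this.

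Fix $t\ne0$. For a uniform $\omega$-subset $A$, let $X=|\hat A(t)|^2/(\omega\lambda_M)$. Then $\mathbb EX=1$, and $S(t)$ is the mean of $L$ independent copies of $X$.

**Second moment.** By Hoeffding's comparison, the real and imaginary parts of $\hat A(t)$ each have fourth moment at most $3\omega^2$. Since $\lambda_M\ge1/2$, we get $\mathbb EX^2\le48$.

**Small values of $X$.** We claim that $\Pr[X\le x]=O(\sqrt x)$ for $x\ge1/\omega$. This is trivial for bounded $\omega$, so assume $\omega$ is large.

Generate $A$ by drawing $\omega$ disjoint pairs of points in sequence, and then keeping one point of each pair by a fair coin. Call a pair *far* if its two character values are at distance at least 1.

The squared distance from a fixed character value to the value at a uniform point has mean 2 and maximum at most 4. So every point has at least $M/3$ far partners. While the first $\lfloor\omega/6\rfloor$ pairs are drawn, at most $M/6$ points are in use. Each of these pairs is therefore far with conditional probability at least $1/6$. It follows that there are $\Omega(\omega)$ far pairs, except with probability $O(1/\omega)$.

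Either the real parts or the imaginary parts differ by at least $1/\sqrt2$ in half of the far pairs. Condition on the pairs and on all other coins, and apply Erdős's bound to that part. Since $\sqrt{x\omega}\ge1$, the event $|\hat A(t)|\le\sqrt{x\omega}$ has conditional probability $O(\sqrt{x\omega}/\sqrt\omega)$. This proves the claim.

**Small values of $S$.** For $s\ge0$ we have $\mathbb Ee^{-sX}\le e^{-s+24s^2}$. Taking $s=1/96$ gives $\Pr[S(t)\le1/2]\le e^{-L/384}$.

If $S(t)\le x$, then at least half of the $L$ copies are at most $2x$. For $x\ge1/\omega$ below a small absolute constant, this has probability at most $2^L\,O(\sqrt x)^{L/2}\le x^{L/8}$. The two bounds together give an absolute $c_1>0$ with
$$\Pr[S(t)\le x]\le x^{c_1L}\qquad(1/\omega\le x\le1/2).$$

**Conclusion.** For $L$ large, the probability that some $S(t)$ is at most $1/\omega$ is at most $2\omega L\,\omega^{-c_1L}\le1/4$. Splitting the range $(1/\omega,1/2]$ dyadically gives
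$$\mathbb E\Big[\frac{(S(t)-1)^2}{S(t)};\ S(t)>\frac1\omega\Big]\le\frac{96}L+\sum_{i\ge1}2^{i+1}2^{-ic_1L}=O(1/L).$$
Average over $t$, and apply Markov's inequality with failure probability $1/4$. ∎

## B Mean Squared Error in Sparse Mode

Here $o(1)$ tends to zero as $\omega\to\infty$, uniformly in the other parameters. Let $t_x$ be the number of truthful users holding $x$.

Condition on which users are truthful and on the group named in each report. The reports remain independent, and each $a_i$ is uniform. If report $i$ is truthful with input $z$, then $\theta_i(z)=1$. In every other case $\theta_i(z)$ has mean $0$ and variance $1/2$. Thus $\mathbb E\hat t=t$. Also $\sum_zt_z\le n_\gamma$ within each group. We bound the conditional expected error $\mathbb E\|\tilde t-t\|^2$ on one group.

**Case 1.** The error is at most $Mn_\gamma/2$.

**Case 2.** The error is at most $n_\gamma^2\le Tn_\gamma$.

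**Case 3.** The summands in (7) are bounded by $m$ and have variance at most $m$. By Bernstein's inequality, all row and column sums of $\hat t$ are within $T/4$ of those of $t$, except with probability
$$4m\exp\big(-\Omega(T^2/(mH))\big)\le1/M.$$
On this good event, at most $4H/T$ rows and at most $4H/T$ columns qualify, and every $z$ with $t_z\ge T$ is a candidate. Counting the bad event as well, the non-candidates contribute at most $Tn_\gamma+n_\gamma^2/M$.

There are never more than $(4H/T)^2$ candidates. Each has subsampling variance at most $n_\gamma^2/m$. Hoeffding's inequality and a union bound give $\mathbb E\max_z(\hat t_z-t_z)^2=O(n_\gamma\log M)$. So the candidates contribute
$$O\big((H/T)^2(H/m+\log M)\big)\,n_\gamma=O(M^{0.7}\log^6M)\,n_\gamma.$$

**Summing over groups.** Cases 2 and 3 contribute $o(Mn)$ in total.

A non-truthful report names a uniform group, independently of the other reports. It falls under case 1 only if that group has at least $H-1$ other reports. Since $n<k\log\omega$, this has probability at most $n/((H-1)g)=O(1/\log M)$. The expected number of reports in case 1 is therefore at most $\rho'n+o(n)$. Hence
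$$\mathbb E\big\|(\tilde t-t)/\rho'\big\|^2\le\frac{Mn}{2\rho'}+o(1)\,\frac{Mn}{\rho'^2}.$$

We have $gM\le1.005k$, and Lemma 1(b) gives $\rho\le1/2+o(1)$ and $W=(1+o(1))V$. By the definition of $\rho'$,
$$\frac M{\rho'}\le\frac{3gM\omega}{(k-\omega)\rho}=3\rho W\,\frac{gMk}{(k-1)^2}\le(1.51+o(1))V.$$
The same calculation gives $M/\rho'^2=O(\rho^2W^2/M)=O(V)$.

Finally, $\mathbb E\|t/\rho'-n\mathbf f\|^2\le n/\rho'=o(nV)$. The triangle inequality in $L^2$ yields
$$\mathbb E\|\tilde t/\rho'-n\mathbf f\|^2\le(0.76+o(1))\,nV,$$
which is at most $0.8\,nV$ once $\omega_0$ is large. ∎

## C A Lower Bound for Small Dictionaries

**Theorem 5.** Consider a block law with invertible $G$. Suppose every block is a disjoint union of members of a dictionary of $D$ sets, using $\tau$ members on average. If $\tau\le\omega/2$ and $D\le k^2/(4\tau\omega^2)$, then the estimator (3) has worst-case
$$\mathrm{MSE}\ge\Big(1+\frac k{64\tau^2D\omega}\Big)\mathrm{MSE}_{\rm SS}.$$

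*Proof.* Write the eigenvalues of $G$ on $\mathbf 1^\perp$ as $\lambda s_i$. Since $\operatorname{tr}G=k$, the $s_i$ have mean 1. Put $\eta=\operatorname{avg}_i(s_i-1)^2/s_i$.

A uniform input produces $Y\sim\mu$, and $\mathbb E_\mu\xi\xi^\top=pG$ on $\mathbf 1^\perp$. So $\operatorname{avg}_xv(x)=V+\eta W$, and it suffices to bound $\eta$ from below.

Split $G-G_{\rm SS}=\Delta_1+\Delta_2$ according to whether $s_i\le2$ or $s_i>2$. Then $\|\Delta_1\|_F^2\le2\eta k$, and $\Delta_2$ is positive semidefinite with trace at most $2\eta k$.

Let $J$ agree with $G$ on pairs of distinct points that share a dictionary set in use, and let it be zero elsewhere. It has at most $D\omega^2$ nonzero entries. It is symmetric and nonnegative with row sums at most $\omega$, so its operator norm is at most $\omega$. By convexity, the sum $\Sigma$ of its entries satisfies
$$\Sigma\ge p^{-1}(\omega^2/\tau-\omega)\ge\frac{k\omega}{2\tau}.$$
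Therefore
$$\|J\|_F^2\ge\frac{\Sigma^2}{D\omega^2}\ge\max\Big\{2p\Sigma,\ \frac{k^2}{4\tau^2D}\Big\}.$$
The off-diagonal entries of $G_{\rm SS}$ are at most $p$, so
$$\tfrac12\|J\|_F^2\le\langle G-G_{\rm SS},J\rangle\le\sqrt{2\eta k}\,\|J\|_F+2\eta k\omega\le\tfrac14\|J\|_F^2+4\eta k\omega.$$
Thus $\eta\ge\|J\|_F^2/(16k\omega)\ge k/(64\tau^2D\omega)$. ∎

When $\omega^2\le k$, FSS has this form with $\tau=\tilde O(1)$ and a dictionary of size $\tilde O(k/\delta)$. To see this, split complemented shapes into single points. Their expected total size is at most $\sum_i2\,\mathbb Ec_i^2/N_i\le2pR+2p^2k=\tilde O(1)$.

## D Proof of Lemma 1

**(a)** Put $b_w=\sqrt{(k-w)/w}$. Then $W(w)$ is proportional to $(b_w+e^\varepsilon/b_w)^2$. This is unimodal in $w$, with real minimizer $k/(e^\varepsilon+1)$. It also decreases when a value $w>k/2$ is replaced by $k-w$. Both claims follow.

**(b)** The inequality $W(\omega)\le W(\omega-1)$ is equivalent to $e^\varepsilon\le b_\omega b_{\omega-1}$. The right side is at most $k/\sqrt{\omega(\omega-1)}$, which gives the bound on $\rho$.

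Next, $\rho^2W=\omega(1-1/k)/\lambda$ with $1/2\le\lambda\le1$, which gives the second claim. Since $k\ge4$ and $\rho<0.6$, we have $W>2\omega$. Hence $V\ge W-1\ge W/2\ge\omega$.

**(c)** Put $B=4ke^\varepsilon/(e^\varepsilon-1)^2$ and $\Gamma=(e^\varepsilon+1)^2/(e^\varepsilon-1)^2$. We must show $V+V/(32\omega)\le B$.

If $k<(e^\varepsilon+1)/2$, then
$$V\le V(1)=\frac{(k-1)(2e^\varepsilon-2+k)}{(e^\varepsilon-1)^2}\le\frac{3B}4,$$
which suffices.

Otherwise, let $w\in\{1,\dots,k-1\}$ be within $1/2$ of $k/(e^\varepsilon+1)$. Then
$$B-V(w)=\frac{4e^\varepsilon(2k-1)}{k(e^\varepsilon-1)^2}+\frac{k-1}k-\frac{(k-1)^2\,\big(w(e^\varepsilon+1)-k\big)^2}{k(e^\varepsilon-1)^2\,w(k-w)}.$$
The first two terms sum to at least $\frac{k-1}k\Gamma$. Since $w(k-w)\ge k-1$, the subtracted term is at most $\frac{k-1}{4k}\Gamma$. So $B-V\ge3\Gamma/8$. By (a), $V/\omega\le B/\omega\le8\Gamma$, and therefore $V/(32\omega)\le\Gamma/4\le B-V$. ∎
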